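# The Exact Threshold for Topological Recovery: Hidden Bubbles in Manifold-Valued Regression with Full-Support Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Sobolev energy a manifold-valued regression function can have before its homotopy class becomes impossible to recover from $n$ observations. The domain is the flat $p$-torus, the target $M$ is compact, and the Sobolev order is an integer $s>p/2$. The design is random, with a continuous density of minimum $f_0>0$. The noise has a smooth, strictly positive density with non-degenerate Fisher information, and the regression function is its unique Fréchet mean.

When $\pi_p(M)\neq0$, uniform recovery has a sharp threshold at energy $e_*(f_0n/\log n)^{(2s-p)/p}$. The constant $e_*$ is the value of a variational problem over non-contractible spheres in $M$. For loops and the Dirichlet energy it is the square of a systole weighted by the Kullback–Leibler divergence. One estimator attains the threshold without knowing the Sobolev order, the energy bound, the design density or the noise law.

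Above the threshold we find the limiting minimax probability of recovering the induced homology class, away from its jump points. For winding numbers of loops under von Mises noise, it descends through $1,\frac13,\frac15,\dots$. In that model, with uniform random design and concentration $\kappa\ge1$, the optimal constant is of order $\kappa$. Harmonic map regression with any non-random penalty level reaches at most $O(\sqrt\kappa)$.

## 1. Introduction

For real-valued regression, several minimax problems are understood down to the leading constant, notably estimation and testing in the supremum norm (Korostelev, 1993; Donoho, 1994; Lepski and Tsybakov, 2000). The hardest alternative is a narrow bump at an unknown position. The number of possible positions contributes a logarithm, and the best shape for the bump determines the constant. This paper obtains a result of the same precision for a topological question.

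When the response lies in a manifold $M$, the regression function $m$ has a homotopy class. The simplest example is the number of turns made by a direction during one period. Chen (2026) studies the recovery of this class by *harmonic map regression*,

$$
\hat F_\lambda=\operatorname*{arg\,min}_F\Big\{\frac1n\sum_{i=1}^n d_M^2\big(Y_i,F(t_i)\big)+\lambda\int|F'|^2\Big\}.\tag{1}
$$

Theorem 6.7 of that paper gives a sufficient sample size proportional to the cube of the Dirichlet energy of $m$. This is of order $k^6$ for a constant-speed loop with $k$ turns. The theorem is formulated for noise of small support. The paper states that this restriction can be lifted for non-positively curved targets such as the circle, and its simulations use Gaussian noise. It gives no lower bound on the sample size.

We treat noise of full support, which raises two difficulties. First, such noise imitates a short wrap around $M$ somewhere in the sample even if $m$ is constant. Second, an energy bound lets $m$ spend its whole budget in one small region. An optimal procedure must keep the short wraps of $m$ and reject those made by the noise.

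Earlier work on topological inference gives sufficient sample sizes or rates. Niyogi, Smale and Weinberger (2008) recover the homology of a sampled submanifold, and Balakrishnan et al. (2012) prove minimax bounds for that problem. Ferry, Mischaikow and Nanda (2014) recover the action of a Lipschitz map on homotopy and homology under bounded noise. Fanuel and Tyagi (2020, 2021) unwrap noisy circle-valued samples of Lipschitz and Hölder functions by first estimating them uniformly. A uniformly accurate estimate determines the homotopy class, so the *order* of our sufficient condition is the one suggested by classical sup-norm theory for Sobolev balls (Nemirovski, 2000). To our knowledge, the exact constant, its adaptive attainment and the limiting risk beyond the threshold are new.

We consider maps from the $p$-torus whose Sobolev energy of order $s>p/2$ is at most $B_n$. We assume a continuous positive design density with minimum $f_0$ and a regular noise family of full support, as specified in (A1)–(A3) below. Put

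$$
\beta=\frac{2s-p}{p},\qquad b_n=\Big(\frac{f_0\,n}{\log n}\Big)^{\beta},\tag{2}
$$

and suppose that $B_n/b_n\to E\in(0,\infty)$. There are four groups of results.

*Sharp threshold.* There is a constant $e_*>0$, defined in (6) and finite exactly when $\pi_p(M)\ne0$, that separates two regimes. For $E>e_*$, no estimator has worst-case success probability above $\frac12+o(1)$ (Theorem 4.1). For $E<e_*$, an estimator depending only on $M$, $p$ and $n$ succeeds with probability $1-o(1)$, uniformly over the energy ball (Theorem 4.2).

*Limiting risk beyond the threshold.* The minimax probability of recovering the induced class in $H_p(M;\mathbb Z)$ tends to $1/\nu(E)$, except at the jumps of this function. Here $\nu(E)$ counts the classes in a ball of radius $E$ for an explicit norm (Theorem 4.3).

*A weighted systole.* For $p=s=1$, the constant $e_*$ is the squared length of the shortest non-contractible loop, with length weighted by the square root of a Kullback–Leibler divergence (Proposition 5.1). The critical sample size for energy $B$ is $B\log B/(f_0e_*)$. At the energy of a constant-speed loop with $k$ turns, this is of order $k^2\log k$.

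*Inefficiency of harmonic map regression.* For loops in the circle with uniform random design and von Mises noise, $e_*\sim32\kappa$ as the concentration $\kappa$ grows. For $\kappa\ge1$, estimator (1) fails for every non-random $\lambda$ once $E$ exceeds an absolute constant times $\sqrt\kappa$ (Theorem 5.3).

Several tools are borrowed. The lower bound uses the truncated likelihood ratio method of detection theory (Ingster and Suslina, 2003), at the scale of the Erdős–Rényi (1970) law. The estimator uses a multinomial likelihood ratio test in the spirit of Hoeffding (1965). Shifting a grid so that its faces carry little energy goes back to Federer and Fleming (1960). The description of lost topology by bubbles comes from Sacks and Uhlenbeck (1981). The main new step shows that everything the test overlooks can be cut out as separate bubbles, with asymptotically no increase in energy or information.

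Section 2 fixes notation, and Section 3 states the model and the estimator. Section 4 contains the threshold theorems, Section 5 treats loops, and Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2. Geometric preliminaries

Let $M\subset\mathbb R^D$ be a smooth, compact, connected, isometrically embedded $d$-manifold without boundary. We write $d_M$ for its distance, $\operatorname{inj}(M)$ for its injectivity radius, and $\Pi$ for the nearest-point projection from a tubular neighborhood onto $M$. The domain is $\mathbb T=\mathbb R^p/\mathbb Z^p$, and $s>p/2$ is an integer. Constants $c,C>0$ may depend on the fixed model, but not on $n$ or $m$.

### 2.1 Sobolev maps

As in Chen (2026), energy is measured through the embedding:

$$
J_s(F;U)=\int_U\sum_{|\alpha|=s}|\partial^\alpha F|^2,\qquad
\mathcal F_B=\{F\in H^s(\mathbb T,M):J_s(F)\le B\}.
$$

We omit $U$ when it is the whole domain. Members of $\mathcal F_B$ are continuous, and $[F]$ denotes the free homotopy class. For $s=2$, this energy differs from the intrinsic bienergy, which vanishes on closed geodesics.

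We use three standard facts (Adams and Fournier, 2003, Chapters 4–5; Taylor, 2011, Chapter 13).

**(F1)** *Gagliardo–Nirenberg.* Every $F\in H^s(\mathbb T,M)$ satisfies $\int|\nabla F|^{2s}\le CJ_s(F)$. The two sides scale alike, so the same constant works on every dilate of $\mathbb T$.

**(F2)** *Morrey.* On a cube $Q$ of side $r$, $(\operatorname{osc}_QF)^{2s}\le Cr^{2s-p}\int_Q|\nabla F|^{2s}$.

**(F3)** *Embedding and composition.* On the unit cube,
$$\|v\|_\infty^2+\|v\|_{H^s}^2\le C\big(\|v\|_{L^2}^2+J_s(v)\big).$$
If $\|v\|_\infty$ is small enough, then $\|\Pi(y+v)-y\|_{H^s}\le C\|v\|_{H^s}$ for all $y\in M$.

### 2.2 Bubbles and charges

A *bubble based at $y\in M$* is a map $\gamma\in H^s_{\rm loc}(\mathbb R^p,M)$ that equals $y$ outside a bounded set. It represents an element of $\pi_p(M,y)$, and it is *essential* if that element is non-trivial. If a map $F$ equals $y$ on a cube, a sufficiently shrunken copy of $\gamma$ can be inserted there. The energy of the result is the sum of the energies of $F$ and of the copy.

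The *charge* of $F:\mathbb T\to M$ is
$$\operatorname{ch}(F)=F_*[\mathbb T]\in H_p(M;\mathbb Z).$$
The charge of a bubble is its Hurewicz image, and insertion adds charges. The charge determines the homotopy class when $M=S^p$. It also does so when $p=1$ and $\pi_1(M)$ is abelian, as for $S^1$, $T^2$ and $SO(3)$.

The next fact is classical (compare Fox, 1948).

**Lemma 2.1 (Essential bubbles change the class).** *Inserting an essential bubble into a constant map on $\mathbb T$ gives a map that is not null-homotopic.*

*Proof.* See Appendix A.1.

## 3. The recovery problem

### 3.1 Assumptions

We observe i.i.d. pairs $(t_i,Y_i)\in\mathbb T\times M$, $i\le n$, with joint law $\mathbb P_m$.

**(A1)** *Design.* The covariate has a continuous density $f$ with $f_0=\min f>0$.

**(A2)** *Noise.* Given $t$, the response has law $P_{m(t)}$. The law $P_y$ has volume density $q(y,\cdot)$, where $q$ is smooth and strictly positive on $M\times M$. The Fisher information of $(P_y)$ is positive definite at every $y$.

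**(A3)** *Centering.* For every $y$, the function $x\mapsto\int d_M^2(x,z)\,P_y(dz)$ has $y$ as its unique minimizer.

Examples are von Mises and wrapped normal noise on the circle, their products on flat tori, and von Mises–Fisher noise on spheres.

The minimax success probability is

$$
S_n(B)=\sup_{\hat h}\ \inf_{m\in\mathcal F_B}\mathbb P_m\big(\hat h=[m]\big).
$$

The supremum is over randomized estimators, which may use $s$, $B$, $f$ and $q$. Define $S_n^{\rm ch}(B)$ in the same way, with $\operatorname{ch}(m)$ in place of $[m]$.

### 3.2 The cost of a bubble

Let $K(y',y)=\mathrm{KL}(P_{y'}\|P_y)$. By (A3), distinct points have distinct laws. Together with (A2) and compactness, this gives

$$
c|y'-y|^2\le K(y',y)\le C|y'-y|^2.\tag{3}
$$

Taylor's formula gives uniformly bounded non-negative quadratic forms $\mathsf Q_y$ on $\mathbb R^D$ such that

$$
K(y',y)=\mathsf Q_y(y'-y)+O(|y'-y|^3).\tag{4}
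$$

The *information* and the *cost* of a bubble based at $y$ are

$$
I(\gamma)=\int_{\mathbb R^p}K(\gamma(x),y)\,dx,\qquad e(\gamma)=J_s(\gamma)\,I(\gamma)^\beta.\tag{5}
$$

Dilation by a factor $r$ multiplies $I$ by $r^p$ and $J_s$ by $r^{-p\beta}$, so it preserves the cost. The cost is therefore the energy of the dilate that carries one unit of information. Set

$$
e_*=\inf\{e(\gamma):\gamma\text{ is an essential bubble, with any base point}\}.\tag{6}
$$

**Lemma 3.1 (Positivity of the constant).** *Under (A2)–(A3), $e_*>0$. Moreover, $e_*<\infty$ if and only if $\pi_p(M)\neq0$.*

*Proof.* See Appendix A.2.

### 3.3 Estimator

For large $n$, let $k=\lceil\log\log n\rceil$. Fix a partition $\mathcal A$ of $M$ into $O(k^d)$ Borel sets of diameter at most $1/k$.

1. Divide $\mathbb T$ into congruent cubes, called *blocks*, with $\lfloor(n/\log n)^{1/p}/\log k\rfloor$ along each axis. Translate this grid by an independent uniform element of $\mathbb T$. Divide each block into $k^p$ congruent *cells*.

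2. In a block $Q$, let $N_{ca}$ count the observations with covariate in cell $c$ and response in $a\in\mathcal A$. With $+$ denoting summation over an index, compute the independence statistic
$$
T_Q=\sum_{c,a}N_{ca}\log\frac{N_{ca}N_{++}}{N_{c+}N_{+a}},
$$
omitting terms with $N_{ca}=0$. *Flag* $Q$ if $T_Q>\log n+\sqrt{\log n}$.

3. On each unflagged block, let $\hat m$ be a sample Fréchet mean of the responses in that block. On flagged blocks, do the same cell by cell. Use a fixed point of $M$ where there are no observations.

4. Let $\hat h_n$ be the class of a continuous map $G$ with $\sup_td_M(G(t),\hat m(t))<\operatorname{inj}(M)/2$. If no such map exists, return the trivial class.

Any two maps admitted in Step 4 are uniformly closer than $\operatorname{inj}(M)$, so they are homotopic. Hence $\hat h_n$ is well defined. It does not use $s$, $B$, $f$ or $q$.

## 4. Sharp threshold and minimax optimality

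### 4.1 Lower bound

A bubble that contributes less than $\log n$ to the expected log-likelihood ratio can be hidden among about $n/\log n$ positions. Shrinking it to that size takes energy about $e(\gamma)b_n$.

**Theorem 4.1 (Impossibility above the threshold).** *Assume (A1)–(A3), $s>p/2$ and $\pi_p(M)\ne0$. If $B_n/b_n\to E>e_*$, then*
$$\limsup_{n\to\infty}S_n(B_n)\le\tfrac12 .$$

*Proof.* See Appendix B.1.

### 4.2 Adaptive recovery

A change of class might conceivably be hidden more cheaply on a non-constant background, or by spreading it over several places or scales. The next theorem rules this out.

**Theorem 4.2 (Recovery below the threshold).** *Assume (A1)–(A3) and $s>p/2$. If $B_n/b_n\to E<e_*$, then the estimator of Section 3.3 satisfies*
$$\inf_{m\in\mathcal F_{B_n}}\mathbb P_m\big(\hat h_n=[m]\big)\to1.$$

*Proof.* See Appendix B.2.

When $\pi_p(M)\ne0$, solving $B=e_*b_n$ for $n$ gives the critical sample size

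$$
n_*(B)\sim\frac{1}{\beta f_0}\Big(\frac{B}{e_*}\Big)^{1/\beta}\log B\qquad(B\to\infty).
$$

When $\pi_p(M)=0$, Theorem 4.2 applies to every finite $E$.

### 4.3 Limiting risk beyond the threshold

For $g\in H_p(M;\mathbb Z)$, define

$$
\|g\|=\inf\Big\{\sum_ie(\gamma_i):\ \sum_i\operatorname{ch}(\gamma_i)=g\Big\},\qquad
\nu(E)=\#\{g:\|g\|\le E\}.
$$

The infimum runs over finite, possibly empty, families of bubbles with arbitrary base points. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

**Theorem 4.3 (Exact limit for the charge).** *Assume (A1)–(A3) and $s>p/2$, and let $B_n/b_n\to E\in(0,\infty)$.*

*(a) For every $\eta>0$,*
$$\inf_{m\in\mathcal F_{B_n}}\mathbb P_m\big(\|\operatorname{ch}(m)-\operatorname{ch}(\hat h_n)\|\le E+\eta\big)\to1.$$

*(b) If the step function $1/\nu$ is continuous at $E$, then $S_n^{\rm ch}(B_n)\to1/\nu(E)$.*

*Proof.* See Appendix B.3.

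Thus the data locate the charge within a ball of radius $E$. In the worst case, no estimator does better than a uniform guess in that ball.

**Remark 4.4 (The condition $s>p/2$).** Suppose that $2s\le p$, and let $\gamma$ be a smooth essential bubble. Insert it into a constant map at scale $r\to0$. The energy is $r^{p-2s}J_s(\gamma)$, while the probability that any design point meets the bubble tends to zero. Over smooth maps of energy at most $B$, the minimax success probability is therefore at most $\frac12$ for every $n$. This holds for all $B>0$ when $2s<p$, and for $B\ge J_s(\gamma)$ when $2s=p$.

## 5. Loops and the Dirichlet energy

In this section $p=s=1$, so $\beta=1$ and $J_1(F)=\int|F'|^2$.

### 5.1 A weighted systole

The constant can now be computed by the Cauchy–Schwarz argument familiar from one-dimensional solitons (Bogomol'nyi, 1976).

**Proposition 5.1 (The constant for loops).** *Let $p=s=1$ and $\pi_1(M)\neq0$, and assume (A2)–(A3). Then $e_*=\ell_*^2$, where*
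$$
\ell_*=\inf_{y\in M}\ \inf_\gamma\int\sqrt{K(\gamma(x),y)}\;|\gamma'(x)|\,dx
$$
*and $\gamma$ ranges over non-contractible Lipschitz loops based at $y$.*

*Proof.* See Appendix C.1.

**Example 5.2 (Winding numbers).** Let $M=\mathbb R/2\pi\mathbb Z$ and $q(y,z)\propto e^{\kappa\cos(z-y)}$. Put $\varrho_\kappa=\int\cos z\,P_0(dz)$, which tends to $1$ as $\kappa\to\infty$. Then $K(\theta,0)=\kappa\varrho_\kappa(1-\cos\theta)$, so

$$
e_*=\Big(\int_0^{2\pi}\sqrt{\kappa\varrho_\kappa(1-\cos\theta)}\,d\theta\Big)^2=32\,\kappa\varrho_\kappa .
$$

A bubble of winding number $g$ has weighted length at least $|g|\ell_*$, and hence cost at least $g^2e_*$. The cheapest way to produce charge $g$ is therefore to use $|g|$ separate single turns, which gives $\|g\|=|g|e_*$. If $E/e_*$ is not an integer, Theorem 4.3 yields

$$
S_n(B_n)\longrightarrow\frac1{2\lfloor E/(32\kappa\varrho_\kappa)\rfloor+1}.
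$$

### 5.2 A lower bound for harmonic map regression

**Theorem 5.3 (Inefficiency at every non-random penalty level).** *There is an absolute constant $C_0$ with the following property. In Example 5.2, let the design density be uniform and fix $\kappa\ge1$. If $B_n\ge C_0\sqrt\kappa\,n/\log n$, then estimator (1), minimized over $H^1(\mathbb T,S^1)$, satisfies*
$$
\limsup_{n\to\infty}\ \sup_{\lambda>0}\ \inf_{m\in\mathcal F_{B_n}}\mathbb P_m\big(\deg\hat F_\lambda=\deg m\big)\le\tfrac12 .
$$

*Proof.* See Appendix C.2.

The optimal energy threshold thus exceeds that of (1) by a factor of at least $32\varrho_\kappa\sqrt\kappa/C_0$. This factor is unbounded as the noise shrinks. The proof shows that a large penalty erases a short true wrap. A small penalty lets a few outliers create a false wrap inside a long gap of the design, where turning costs little energy.

## 6. Discussion

Under regular full-support noise, the limit of topological recovery is set by the cheapest essential bubble. Its cost combines the geometry of $M$ with the divergence between noise laws at distant points. A procedure that knows neither the smoothness nor the noise law reaches this limit.

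Several questions remain. First, the results are asymptotic. The estimator uses iterated logarithms, and we make no claim about its performance at practical sample sizes. We have not treated the critical case $E=e_*$ or the jumps of $\nu$.

Second, strict positivity of the noise density is used in both directions of the proof. Noise of small support is outside our theorems.

Third, Theorem 5.3 is one-sided, and the constant $C_0$ in its proof is large. It does not identify the exact threshold of harmonic map regression. It also does not cover data-driven penalties or equispaced designs.

## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Aubry, S. and Le Daeron, P. Y. (1983). The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8.

Balakrishnan, S., Rinaldo, A., Sheehy, D., Singh, A. and Wasserman, L. (2012). Minimax rates for homology inference. *AISTATS*. arXiv:1112.5627.

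Bogomol'nyi, E. B. (1976). The stability of classical solutions. *Soviet J. Nuclear Phys.* 24.

Chen, X. (2026). Harmonic map regression: rate-optimal nonparametric estimation on manifolds with topological recovery. arXiv:2604.09513.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23.

Fanuel, M. and Tyagi, H. (2020). Denoising modulo samples: k-NN regression and tightness of SDP relaxation. arXiv:2009.04850.

Fanuel, M. and Tyagi, H. (2021). Recovering Hölder smooth functions from noisy modulo samples. arXiv:2112.01610.

Federer, H. and Fleming, W. H. (1960). Normal and integral currents. *Ann. of Math.* 72.

Ferry, S., Mischaikow, K. and Nanda, V. (2014). Reconstructing functions from random samples. *J. Comput. Dyn.* 1, 233–248.

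Fox, R. H. (1948). Homotopy groups and torus homotopy groups. *Ann. of Math.* 49.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738. Springer.

Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39.

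Sacks, J. and Uhlenbeck, K. (1981). The existence of minimal immersions of 2-spheres. *Ann. of Math.* 113.

Taylor, M. E. (2011). *Partial Differential Equations III*, 2nd ed. Springer.

# Supplementary Material

## A. Proofs for Sections 2–3 (Preliminaries)

### A.1 Proof of Lemma 2.1 (Essential bubbles change the class)

Let $X$ be the $(p-1)$-skeleton of $\mathbb T$, placed so that it misses the bubble. The map in question is the collapse $\mathbb T\to\mathbb T/X=S^p$ followed by $\gamma$. If it is freely null-homotopic, it is also null-homotopic as a based map, because the action of $\pi_1(M)$ fixes the constant class.

Consider the exact Puppe sequence of pointed sets
$$[\Sigma X,M]_*\to\pi_p(M,y)\to[\mathbb T,M]_* .$$
Its first arrow is induced by the suspension of the attaching map of the top cell.

The space $\Sigma\mathbb T$ splits into a wedge of spheres, one for each positive-dimensional cell of $\mathbb T$ (Hatcher, 2002, Proposition 4I.1). This makes $\Sigma X$ a retract of $\Sigma\mathbb T$ up to homotopy. The suspended attaching map is null-homotopic in $\Sigma\mathbb T$, and hence in $\Sigma X$. So the first arrow is trivial, and only the trivial element of $\pi_p(M,y)$ is sent to the constant class. ∎

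### A.2 Proof of Lemma 3.1 (Positivity of the constant)

Every element of $\pi_p(M,y)$ is represented by a smooth bubble, which proves the finiteness claim.

An essential bubble cannot stay in a small ball around $y$, so $\|\gamma-y\|_\infty\ge c$. Applying (F3) on unit cubes and using (3) gives $J_s(\gamma)+I(\gamma)\ge c$. Now dilate $\gamma$ so that $J_s(\gamma)=I(\gamma)$. Its cost is then at least $(c/2)^{1+\beta}$. ∎

## B. Proofs for Section 4 (Sharp threshold)

Throughout, $L=(f_0n/\log n)^{1/p}$, so that $b_n=L^{2s-p}$.

### B.1 Proof of Theorem 4.1 (Impossibility)

Fix $\eta\in(0,\frac12)$, a bubble $\gamma$ based at $y$ with $I(\gamma)=1-2\eta$, and a cube $U\subset\mathbb T$ on which $f\le(1+\eta)f_0$. For large $n$, the cube $U$ contains $N\ge cn/\log n$ disjoint cubes $V_j$ of side $C/L$, each able to hold a translate of $\gamma(L\,\cdot)$ in its interior. Given a map $F$ equal to $y$ on $U$, let $F_j$ be obtained by inserting that translate in $V_j$. Then

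$$
J_s(F_j)=J_s(F)+b_nJ_s(\gamma)=J_s(F)+b_n(1-2\eta)^{-\beta}e(\gamma).\tag{B.1}
$$

**Lemma B.1 (Hiding one bubble).** *The total variation distance between $N^{-1}\sum_j\mathbb P_{F_j}$ and $\mathbb P_F$ tends to zero, uniformly in $F$.*

*Proof.* The likelihood ratios are
$$Z_j=\prod_{i:\,t_i\in V_j}\frac{q(F_j(t_i),Y_i)}{q(y,Y_i)}.$$
Under $\mathbb P_F$, conditionally on the design, they are independent with mean one. Put $\tilde Z_j=Z_j\mathbf 1\{Z_j\le n^{1-\eta/2}\}$.

Under $\mathbb P_{F_j}$, $\log Z_j$ is a sum of $n$ i.i.d. bounded terms, each of which vanishes unless $t_i\in V_j$. Its variance is therefore $O(\log n)$. Its mean is
$$
n\int_{V_j}K(F_j,y)f\le n(1+\eta)f_0L^{-p}I(\gamma)\le(1-\eta)\log n .
$$
Chebyshev's inequality gives
$$\mathbb E_F(Z_j-\tilde Z_j)=\mathbb P_{F_j}\big(\log Z_j>(1-\eta/2)\log n\big)=O(1/\log n).$$

Given the design, the variance of $N^{-1}\sum_j\tilde Z_j$ under $\mathbb P_F$ is at most $n^{1-\eta/2}/N$. Centering at the conditional means, we obtain
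$$
\mathbb E_F\Big|\frac1N\sum_jZ_j-1\Big|\le2\max_j\mathbb E_F(Z_j-\tilde Z_j)+\Big(\frac{n^{1-\eta/2}}N\Big)^{1/2}\to0.\qquad∎
$$

To prove the theorem, choose an essential bubble and $\eta$ with $e(\gamma)<(1-2\eta)^\beta E$. Dilate the bubble so that $I(\gamma)=1-2\eta$, and take $F\equiv y$. By (B.1), all $F_j$ lie in $\mathcal F_{B_n}$ for large $n$. By Lemma 2.1, none is homotopic to $F$. Lemma B.1 then gives, for every estimator,
$$
\mathbb P_F(\hat h=[F])+\frac1N\sum_j\mathbb P_{F_j}(\hat h=[F_j])\le1+o(1).\qquad∎
$$

### B.2 Proof of Theorem 4.2 (Adaptive recovery)

Until the last paragraph of this proof, $E$ may be any finite number. Every $o(1)$ is uniform over $m\in\mathcal F_{B_n}$, the shift of the grid, and the blocks.

Dilate the domain by $L$, and keep the name $m$. In these coordinates:

- The energy satisfies $J_s(m)\le E+o(1)$.
- There are at most $n$ blocks. Their side is $R\asymp\log k\to\infty$, and the cells have side $R/k$.
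- A set $S$ has expected count $\log n\int_S\psi$, where $\psi(x)=f(x/L)/f_0\in[1,C]$.

Call a block *quiet* if $\operatorname{osc}_Qm\le(\log n)^{-2}$, and *active* otherwise. By (F1) and (F2), there are at most $CR^{2s-p}(\log n)^{4s}\le(\log n)^{4s+1}$ active blocks. The same facts bound the oscillation of $m$ on every cell by $\omega=C(R/k)^{1-p/(2s)}$. Since $R\asymp\log k$,

$$
R^p(\omega+1/k)\to0.\tag{B.2}
$$

For a block $Q$, define
$$\mathcal I_Q=\inf_P\int_Q\mathrm{KL}(P_{m(x)}\|P)\,dx,$$
where $P$ ranges over probability measures on $M$. Write $\hat y_S$ for the sample Fréchet mean on a block or cell $S$.

**Lemma B.2 (Tests and local means).** *There is a non-decreasing function $\Omega$ with $\Omega(0+)=0$ such that, for every fixed shift, the following hold with probability $1-o(1)$.*

*(a) No quiet block is flagged.*

*(b) Every active block satisfies $T_Q\ge(\mathcal I_Q-o(1))\log n$.*

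*(c) If $S$ is a block, or a cell of an active block, then for all $y\in M$,*
$$d_M(\hat y_S,y)\le\Omega\Big(R^{-1/4}+\frac1{|S|}\int_S|m-y|\Big).$$

*Proof.* By Chernoff's bound, all block counts $n_Q$ lie between $\frac12R^p\log n$ and $CR^p\log n$, except with probability at most $2n\exp(-cR^p\log n)=o(1)$.

*(a)* Condition on a design with these counts. Let $Q$ be quiet, and let $y$ be a value of $m$ on $Q$. The joint density of the responses in $Q$, relative to i.i.d. sampling from $P_y$, is at most $(1+C\log^{-2}n)^{n_Q}\le2$.

Let $\hat\pi_c$ be the empirical distribution in row $c$ of the table, and let $\pi_y$ be the distribution induced by $P_y$ on $\mathcal A$. Then
$$T_Q=\min_\pi\sum_cN_{c+}\mathrm{KL}(\hat\pi_c\|\pi).$$
Under i.i.d. sampling from $P_y$, a given table has probability at most
$$\exp\Big(-\sum_cN_{c+}\mathrm{KL}(\hat\pi_c\|\pi_y)\Big)\le e^{-T_Q},$$
by the method of types (Cover and Thomas, 2006, Theorem 11.1.4). The number of tables is at most $(n_Q+1)^{k^p|\mathcal A|}=\exp(o(\sqrt{\log n}))$. So $Q$ is flagged with probability $o(1/n)$, and a union bound proves (a).

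*(b)* Put $\mu_{ca}=\int_c\psi(x)P_{m(x)}(a)\,dx$. By Bernstein's inequality,

$$
|N_{ca}/\log n-\mu_{ca}|\le(\log n)^{-1/4}\tag{B.3}
$$

except with probability $2\exp(-cR^{-p}\sqrt{\log n})$. The active blocks do not depend on the data, and their tables have $(\log n)^{O(1)}$ entries in total. Hence (B.3) holds for all of these entries with probability $1-o(1)$.

With $\phi(u)=u\log u$, the statistic is the function
$$T(N)=\sum_{c,a}\phi(N_{ca})+\phi(N_{++})-\sum_c\phi(N_{c+})-\sum_a\phi(N_{+a}),$$
which is homogeneous of degree one. It has $k^{O(1)}$ terms, and $\phi$ is $\frac12$-Hölder on $[0,CR^p]$ with constant $O(R^p)$. Therefore (B.3) gives $T_Q/\log n=T(\mu)+o(1)$.

Let $P_S$ be the law of $Y$ given that the covariate lies in $S$, and let $q_S$ be its density. Since $\log q$ is Lipschitz, for $x\in c$ and $z\in a$ we have
$$
\log\frac{P_c(a)}{P_Q(a)}=\log\frac{q(m(x),z)}{q_Q(z)}+O(\omega+1/k).
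$$
Bins of zero volume can be ignored here. Integrating, and using (B.2) and $\psi\ge1$, gives
$$
T(\mu)=\sum_{c,a}\mu_{ca}\log\frac{P_c(a)}{P_Q(a)}=\int_Q\psi(x)\,\mathrm{KL}(P_{m(x)}\|P_Q)\,dx+o(1)\ge\mathcal I_Q-o(1).
$$

*(c)* Given their number $n_S$, the responses in $S$ are i.i.d. with law $P_S$. Apply Hoeffding's inequality on a $cR^{-1/4}$-net of $M$. The empirical Fréchet function is then uniformly within $R^{-1/4}$ of the Fréchet function of $P_S$, except with probability $CR^{d/4}\exp(-cn_SR^{-1/2})$.

For blocks with $n_S\ge\frac12R^p\log n$, this probability is $o(1/n)$. For cells of active blocks, (B.3) implies $n_S\ge\sqrt{\log n}$, and there are only $(\log n)^{O(1)}$ such cells. A union bound covers both families.

The Fréchet functions of $P_S$ and $P_y$ differ uniformly by at most $C|S|^{-1}\int_S|m-y|$. By (A3) and compactness, for each $\varepsilon>0$ the Fréchet function of $P_y$ exceeds its minimum by some $\delta(\varepsilon)>0$ outside the $\varepsilon$-ball around $y$, uniformly in $y$. These two facts give (c). ∎

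The statistic $T_Q$ compares the data with an arbitrary constant law. The next lemma shows that this law can be taken from the model at negligible cost. This is why the estimator need not know $q$.

**Lemma B.3 (A base point for a block).** *If $\mathcal I_Q\le2$, then some $y\in M$ satisfies $\int_QK(m,y)\le\mathcal I_Q+CR^{-p}$.*

*Proof.* Let $\bar P=|Q|^{-1}\int_QP_{m(x)}\,dx$. For every $P$,

$$
\int_Q\mathrm{KL}(P_{m(x)}\|P)\,dx=\int_Q\mathrm{KL}(P_{m(x)}\|\bar P)\,dx+|Q|\,\mathrm{KL}(\bar P\|P).\tag{B.4}
$$

In particular, the first term on the right equals $\mathcal I_Q$.

For densities bounded above and away from zero, the divergence is comparable to the squared $L^2$ distance. With (3), this gives
$$|m(x)-m(x')|^2\le C\,\mathrm{KL}(P_{m(x)}\|\bar P)+C\,\mathrm{KL}(P_{m(x')}\|\bar P).$$
Integrating over $x,x'\in Q$ shows that $\int_Q|m-\bar m|^2\le C$, where $\bar m\in\mathbb R^D$ is the average of $m$ over $Q$.

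Let $y$ be a point of $M$ nearest to $\bar m$. Then $|y-\bar m|\le|m(x)-\bar m|$ for all $x$, so $\int_Q|m-y|^2\le C$. Also, $\bar m-y$ is orthogonal to $T_yM$. Now average the expansion
$$q(m(x),z)=q(y,z)+\langle\nabla_yq(y,z),m(x)-y\rangle+O(|m(x)-y|^2)$$
over $Q$. The linear term vanishes because $\nabla_yq\in T_yM$. The densities of $\bar P$ and $P_y$ therefore differ uniformly by at most $C/|Q|$. Hence $|Q|\,\mathrm{KL}(\bar P\|P_y)\le C/|Q|$, and (B.4) completes the proof. ∎

We next use the random shift. Let $w=R/\lfloor R/\log R\rfloor\sim\log R$, and let $\Lambda_Q\subset Q$ be the boundary layer of width $w$. A fixed point lies in $\bigcup_Q\Lambda_Q$ with probability at most $2pw/R$. By Fubini's theorem and Markov's inequality,

$$
\sum_QJ_s(m;\Lambda_Q)\le R^{-1/2}\tag{B.5}
$$

except with probability $O(wR^{-1/2})=o(1)$.

For each block, fix a smooth function $\chi:Q\to[0,1]$ that vanishes near $\partial Q$, equals one on $Q\setminus\Lambda_Q$, and satisfies $|\partial^\alpha\chi|\le Cw^{-|\alpha|}$ for $|\alpha|\le s$.

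**Lemma B.4 (Cutting out a bubble).** *Suppose that (B.5) holds and that $\int_QK(m,y)\le1+o(1)$. Put $v=m-y$. Then $\sup_{\Lambda_Q}|v|=o(1)$. The map $\gamma_Q=\Pi(y+\chi v)$, extended by $y$ outside $Q$, is a bubble, and*
$$e(\gamma_Q)\le J_s(m;Q)+o(1).$$

*Proof.* By (3), $\int_Q|v|^2\le C$. Tile $\Lambda_Q$ by cubes of side $w$. Let $\|\cdot\|_j$ be the $H^s$ norm on the $j$-th tile after rescaling it to the unit cube. By (F3) and (B.5),

$$
\sup_{\Lambda_Q}|v|^2+\sum_j\|v\|_j^2\le C\big(w^{-p}+w^{2s-p}R^{-1/2}\big)=o(1).\tag{B.6}
$$

So $\gamma_Q$ is well defined for large $n$. It equals $m$ on $Q\setminus\Lambda_Q$ and $y$ near $\partial Q$.

The rescaled cutoff has bounded derivatives, so (F3) gives $\|\gamma_Q-y\|_j\le C\|v\|_j$. Undoing the rescaling and using (B.6),
$$J_s(\gamma_Q;\Lambda_Q)\le Cw^{p-2s}\sum_j\|v\|_j^2\le C\big(w^{-2s}+R^{-1/2}\big)=o(1).$$
Hence $J_s(\gamma_Q)\le J_s(m;Q)+o(1)$.

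Since $y$ and $y+v$ both lie in $M$, the component of $v$ normal to $T_yM$ is $O(|v|^2)$. Thus $\gamma_Q-y=\chi v+O(|v|^2)$ on $\Lambda_Q$. By (4),
$$K(\gamma_Q,y)=\chi^2\mathsf Q_y(v)+O(|v|^3)\le K(m,y)+C|v|^3\quad\text{on }\Lambda_Q.$$
Finally, $\int_{\Lambda_Q}|v|^3\le C\sup_{\Lambda_Q}|v|=o(1)$, so $I(\gamma_Q)\le1+o(1)$. Since $J_s(m;Q)$ is bounded, the cost bound follows from (5). ∎

*Identifying the output.* Work on the event of probability $1-o(1)$ on which (B.5) and the conclusions of Lemma B.2 hold. Let $\mathcal U$ be the set of unflagged active blocks.

For $Q\in\mathcal U$, Lemma B.2(b) gives $\mathcal I_Q\le1+o(1)$. Lemmas B.3 and B.4 then provide a point $y_Q$ and a bubble $\gamma_Q$ with

$$
e(\gamma_Q)\le J_s(m;Q)+o(1).\tag{B.7}
$$

Define
$$\tilde m=\Pi\big(y_Q+(1-\chi)(m-y_Q)\big)\quad\text{on each }Q\in\mathcal U,$$
and $\tilde m=m$ elsewhere. This map is continuous. By Lemma B.2(c), it is uniformly within $o(1)$ of $\hat m$, as the following three cases show.

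- A quiet block is unflagged, and $m$ has oscillation $o(1)$ on it.
- A flagged block is active, and $m$ has oscillation at most $\omega=o(1)$ on each of its cells.
- On $Q\in\mathcal U$, we have $|Q|^{-1}\int_Q|m-y_Q|\le CR^{-p/2}$. So both $\hat y_Q$ and $\tilde m$ are within $o(1)$ of $y_Q$.

Therefore $\hat h_n=[\tilde m]$ for large $n$.

*Comparing $m$ with $\tilde m$.* Fix $Q\in\mathcal U$, and write $y=y_Q$ and $v=m-y$. The maps $m|_Q$ and $\tilde m|_Q$ agree on $\partial Q$. Together they define a map on the $p$-sphere formed by two copies of $Q$.

For $\tau\in[0,1]$, deform it on the two copies by
$$
\Pi\big(y+(1-\tau+\tau\chi)v\big)\qquad\text{and}\qquad\Pi\big(y+(1-\tau)(1-\chi)v\big),
$$
respectively. These are well defined by Lemma B.4, and they agree on $\partial Q$. At $\tau=1$, the first is $\gamma_Q$ and the second is constant. So the sphere map is homotopic to $\gamma_Q$.

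This has two consequences. If $\gamma_Q$ is inessential, the sphere map extends over a ball, so $m|_Q$ and $\tilde m|_Q$ are homotopic relative to $\partial Q$. In every case,

$$
\operatorname{ch}(m)-\operatorname{ch}(\tilde m)=\sum_{Q\in\mathcal U}\operatorname{ch}(\gamma_Q).\tag{B.8}
$$

Now assume $E<e_*$. By (B.7), $e(\gamma_Q)\le E+o(1)<e_*$, so every $\gamma_Q$ is inessential. The relative homotopies on the blocks of $\mathcal U$ combine to give $[m]=[\tilde m]=\hat h_n$. ∎

### B.3 Proof of Theorem 4.3 (Exact limit for the charge)

*Part (a).* Work on the event used in Appendix B.2. Only essential bubbles contribute to (B.8). By (B.7) and Lemma 3.1, each lies in a block with $J_s(m;Q)\ge e_*-o(1)$, so their number is bounded. Summing (B.7) over these blocks gives
$$\|\operatorname{ch}(m)-\operatorname{ch}(\hat h_n)\|\le E+o(1).$$

*Part (b), attainability.* Let $E''>E$. If $\nu(E'')<\infty$, add to $\operatorname{ch}(\hat h_n)$ an independent uniform element of $\{g:\|g\|\le E''\}$. By (a),
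$$\liminf_nS_n^{\rm ch}(B_n)\ge1/\nu(E'').$$
The inequality is trivial if $\nu(E'')=\infty$.

*Part (b), impossibility.* Let $0<E'<E$, and let $G$ be a finite non-empty subset of $\{g:\|g\|\le E'\}$. For each $g\in G$, choose finitely many non-constant bubbles $\gamma_{g,i}$ with total charge $g$ and total cost below $E$. Choose $\eta\in(0,\frac12)$ so that every total cost is below $(1-2\eta)^\beta E$. Dilate each bubble to have information $1-2\eta$.

Choose disjoint closed cubes $U_{g,i}$ inside $\{f<(1+\eta)f_0\}$. Let $F$ be a smooth null-homotopic map that equals the base point of $\gamma_{g,i}$ on $U_{g,i}$. Such a map is obtained by composing disjointly supported bump functions with smooth paths from one fixed point to the base points. It does not depend on $n$.

For each $g$, insert the bubbles $\gamma_{g,i}(L\,\cdot)$ into $F$ at independent uniformly chosen positions in their cubes $U_{g,i}$, as in Appendix B.1. Every resulting map has charge $g$. By (B.1), it lies in $\mathcal F_{B_n}$ for large $n$.

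Let $\bar{\mathbb P}_g$ be the corresponding mixture. Applying Lemma B.1 to one insertion at a time shows that the total variation distance between $\bar{\mathbb P}_g$ and $\mathbb P_F$ tends to zero. Hence every estimator $\hat g$ satisfies
$$\sum_{g\in G}\bar{\mathbb P}_g(\hat g=g)\le\sum_{g\in G}\mathbb P_F(\hat g=g)+o(1)\le1+o(1).$$
It follows that $\limsup_nS_n^{\rm ch}(B_n)\le1/\nu(E')$. Letting $E'\uparrow E$ and $E''\downarrow E$ finishes the proof. ∎

## C. Proofs for Section 5 (Loops)

### C.1 Proof of Proposition 5.1 (The constant for loops)

An essential bubble is a rectifiable non-contractible loop. By the Cauchy–Schwarz inequality,
$$e(\gamma)=\int|\gamma'|^2\int K(\gamma,y)\ge\Big(\int\sqrt{K(\gamma,y)}\,|\gamma'|\Big)^2\ge\ell_*^2.$$

Conversely, take a non-contractible Lipschitz loop based at $y$, with arc length element $d\sigma$. Traverse it at speed $\sqrt{K(\cdot,y)+\varepsilon}$. This takes finite time and defines an essential bubble with
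$$J_1=\int\sqrt{K+\varepsilon}\,d\sigma,\qquad I=\int\frac{K}{\sqrt{K+\varepsilon}}\,d\sigma .$$
Both quantities tend to $\int\sqrt K\,d\sigma$ as $\varepsilon\downarrow0$. ∎

### C.2 Proof of Theorem 5.3 (Inefficiency of harmonic map regression)

Between consecutive design points, a minimizer of (1) follows a shortest arc at constant speed. The problem therefore reduces to the fitted values $F(t_i)$, with a penalty that is a positively weighted sum of squared distances between neighbors. This follows from the Cauchy–Schwarz inequality, as in Chen (2026, Proposition 5.6).

For an arc $A\subset\mathbb T$, let $\Delta_AF$ be the increment along $A$ of a real-valued lift of $F$. The second part of the next lemma uses the exchange argument of Aubry and Le Daeron (1983).

**Lemma C.1 (Uniqueness and the effect of local changes).**

*(a) For $n\ge2$ and fixed $\lambda>0$, the minimizer of (1) is almost surely unique.*

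*(b) Suppose two data sets have the same design, and the same responses outside a closed arc $A$. If their minimizers $F$ and $G$ are unique, then $|\Delta_{A^c}F-\Delta_{A^c}G|<4\pi$.*

*Proof.* (a) Fix distinct design points. The minimum value $V(Y)$ is Lipschitz in the responses, so it is differentiable at almost every $Y$. Take such a $Y$ and a minimizer $F$. As a function of $Y'$, the objective at $F$ minus $V(Y')$ is non-negative and vanishes at $Y'=Y$.

At an antipode, the squared distance has one-sided derivative $-2\pi$ in both directions. Hence $Y_i$ cannot be antipodal to $F(t_i)$. It follows that $\partial_iV(Y)=\frac2n(Y_i-F(t_i))$, with the difference taken in $(-\pi,\pi)$. This determines every $F(t_i)$.

As a function of a single fitted value, the reduced objective is a positively weighted sum of squared distances. The same observation about antipodes shows that neighboring fitted values are not antipodal at a minimum. So the connecting arcs are determined too.

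(b) Suppose the increments differ by at least $4\pi$. Then the difference of the lifts takes two distinct values in $2\pi\mathbb Z$, at points $u<u'$ of the closure of $A^c$. Exchange $F$ and $G$ on $[u,u']$. The sum of the two objectives is unchanged, so both new maps are minimizers. Uniqueness forces $F=G$ on $[u,u']$. This is impossible, because their increments on that interval differ. ∎

Fix $\varepsilon=1/100$, and set
$$c_0=\varepsilon^2/5,\qquad C_0=16\pi^2/c_0,\qquad h=\frac{c_0\log n}{\sqrt\kappa\,n}.$$
We consider two ranges of $\lambda$. The error terms are uniform within each range.

**Case 1: $\lambda\ge h^2$.** Fix a closed arc $A$ of length $h$. Let $m_\pm$ vanish outside $A$ and make $\pm2$ turns at constant speed on $A$. Their energy is $16\pi^2/h\le B_n$. Couple the two samples by using the same design and the same additive noise.

With probability $1-o(1)$, the arc $A$ contains at most $3nh$ design points. Compare either minimizer $F$ with the map that follows a shortest arc on $A$ between the same endpoint values. This gives
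$$\lambda\int_A|F'|^2\le3\pi^2h+\lambda\pi^2/h.$$
By the Cauchy–Schwarz inequality, $|\Delta_AF|\le\pi\sqrt{1+3h^2/\lambda}\le2\pi$.

By Lemma C.1(b), the total increments of the two minimizers differ by less than $8\pi$. Their degrees therefore cannot be $+2$ and $-2$. So one of the two success probabilities is at most $\frac12+o(1)$.

**Case 2: $\lambda<h^2$.** Take $m\equiv0$, and put
$$\ell=\frac{\log n}{4n},\qquad j=\Big\lceil\frac{\lambda n}{\varepsilon^2\ell}\Big\rceil .$$
For large $n$,

$$
j\le1+\frac{4\varepsilon^2\log n}{25\kappa}\le\frac{\varepsilon^2\log n}{4\kappa}\le\varepsilon^2n\ell.\tag{C.1}
$$

Choose $\lfloor1/\ell\rfloor$ disjoint windows of length $\ell$. Identify a window with $(0,\ell)$, and define
$$A_r=\Big[\frac{(r+1)\ell}8,\ \frac{(r+1)\ell}8+\varepsilon^2\ell\Big],\qquad r=0,\dots,5.$$
The window shows *pattern $\pm$* if two conditions hold. It contains exactly $j$ design points in each $A_r$ and no others. All responses in $A_r$ are within $\varepsilon$ of $\pm r\pi/2$.

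*A pattern occurs.* First let the sample size be Poisson with mean $n$. Every arc of radius $\varepsilon$ has $P_0$-probability at least $\varepsilon e^{-2\kappa}/\pi\ge e^{-8\kappa}$. By (C.1), a given window shows pattern $+$ with probability at least
$$
e^{-n\ell}\left(\frac{(\varepsilon^2n\ell\,e^{-8\kappa})^j}{j!}\right)^6\ge n^{-1/4}e^{-48\kappa j}\ge n^{-1/4-12\varepsilon^2}\ge n^{-1/2}.
$$
The windows are independent, so the probability that none shows a pattern is at most $\exp(-\sqrt n/\log n)$. Conditioning on sample size $n$ multiplies this bound by $O(\sqrt n)$. Thus the event $\mathcal G$ that some window shows a pattern has probability $1-o(1)$ in the original model.

*A pattern forces a turn.* Suppose a window shows pattern $+$, and let $F=\hat F_\lambda$. Compare $F$ with the map that agrees with it outside the window, equals $r\pi/2$ on $A_r$, and follows shortest arcs across the seven gaps. Each gap has length at least $\ell/9$, and $\lambda/\ell\le\varepsilon^2j/n$. Therefore, summing and integrating over the window,

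$$
\frac1n\sum d_M^2(Y_i,F(t_i))+\lambda\int|F'|^2\le\frac{6j\varepsilon^2}n+\frac{63\pi^2\lambda}\ell\le\frac{700\,\varepsilon^2j}n.\tag{C.2}
$$

So each $A_r$ contains a design point with residual at most $\sqrt{700}\,\varepsilon$. If $j=1$, this is its only design point. If $j\ge2$, then $j\le2\lambda n/(\varepsilon^2\ell)$, and (C.2) gives $\int|F'|^2\le1400/\ell$. In that case $F$ varies by at most $\sqrt{1400}\,\varepsilon$ on $A_r$.

In both cases, every fitted value at a design point of $A_r$ is within $65\varepsilon<\pi/4$ of $r\pi/2$. Let $A$ be the closed arc from the first to the last design point of the window. Since $F$ follows shortest arcs between design points,
$$\Delta_AF>5\pi/2-\pi/2=2\pi.$$
By symmetry, pattern $-$ forces $\Delta_AF<-2\pi$.

*The turn changes the degree.* On $\mathcal G$, negate all responses in the first window that shows either pattern. This is a measure-preserving involution of $\mathcal G$, and it exchanges the two patterns in that window.

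The minimizers before and after the change have increments on $A$ that differ by more than $4\pi$. By Lemma C.1(b), their increments on $A^c$ differ by less than $4\pi$. Their degrees are therefore different, so at most one of them is zero. Hence
$$\mathbb P_0(\deg\hat F_\lambda=0)\le\tfrac12\mathbb P_0(\mathcal G)+\mathbb P_0(\mathcal G^c)=\tfrac12+o(1).$$
Together with Case 1, this proves the theorem. ∎
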